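# CORRELATION-AWARE SPARSE SUPPORT RECOVERY: THE SNAPSHOT COST OF PARTIALLY CORRELATED SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the multiple measurement vector model $\mathbf y[l]=\mathbf A\mathbf x[l]$, $1\le l\le L$, with $\mathbf A\in\mathbb R^{M\times N}$, the support of $D\gg M$ uncorrelated Gaussian sources can be found from about $(D/M)^2$ snapshots. We determine how this changes under partial correlation. Each active source has power at least one, and the source covariance has bounded spectral norm. Each source is correlated with at most $\Delta$ unknown others, with coefficients at most $\rho$ in modulus. One fixed matrix must work for all such covariances.

Suppose $M\ll D\ll M^2$, $N\ge D\sqrt M$ and $\Delta\ge\log D$. Up to powers of $\log N$, the least number of snapshots over all matrices and decoders takes one of three values. It is $(D/M)^2$ if $\rho\Delta\ll M/D$. If $\rho\Delta\gg M/D$, it jumps to $(D/M)^4\Delta^2$ when $D\Delta\ll M^2$, and to infinity when $D\Delta\gg M^2$. The lower bounds hold for every measurement matrix. Polynomial-time decoders attain the upper bounds, with error probability decaying exponentially in $L$.

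***Index Terms*** — Support recovery, multiple measurement vectors, partial correlation, sample complexity, minimax lower bounds.

## 1. INTRODUCTION

Correlation-aware methods find more sources than there are sensors by assuming that the sources are uncorrelated [1, 2, 3]. For a fixed measurement matrix and Gaussian sources, Pal and Vaidyanathan [1] studied how fast the probability of a support error decays with $L$. They remarked that their analysis can extend to partially correlated sources, but gave no result for that case. Exact uncorrelatedness is an idealization, so it matters how much correlation can be tolerated, and at what cost.

The uncorrelated case has since been studied closely. Khanna and Murthy [4] analyzed sparse Bayesian learning. Fengler et al. [5] showed that, with a random matrix, an exhaustive likelihood search finds up to order $M^2/\log^2N$ sources from $(D/M)^2\,\mathrm{polylog}(N)$ snapshots. Ramesh et al. [6] proved that $(D/M)^2\log(D(N-D))$ is the right order when a new Gaussian matrix is drawn for each snapshot.

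For correlated sources, the closest work is that of Dasarathy et al. [7]. They recover a covariance with $d$ nonzeros per row from the *ideal* measurement covariance, with $M$ of order $\sqrt{dN}\log N$. They leave the analysis of their finite-sample estimator open. The Kronecker isometry bounds of [8] allow only $O(M)$ active rows. To our knowledge, the number of snapshots needed for $D\gg M$ partially correlated sources was not known.

We find this number, denoted $L^*$, up to powers of $\log N$. Under assumptions (A1–A2) of Section 2, for $M\ll D\ll M^2$, $N\ge D\sqrt M$ and $\Delta\ge\log D$, Theorem 3 gives

$$
L^*\approx\begin{cases}(D/M)^2, & \rho\Delta\ll M/D,\\ (D/M)^4\Delta^2, & \rho\Delta\gg M/D,\quad D\Delta\ll M^2,\\ \infty, & \rho\Delta\gg M/D,\quad D\Delta\gg M^2.\end{cases}
$$

Correlation below the threshold is thus essentially free, and correlation above it at least squares the cost. As in [1], the matrix is fixed and probabilities refer to the sources. The covariance is the least favorable one for that matrix.

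The jump occurs because many correlations, each too faint to detect, can together imitate one extra source. A related accumulation of small coefficients limits confidence intervals in sparse regression with unknown design covariance [9]. Here the imitation must be built for an arbitrary known matrix, with few partners per source. We do this using the reweighting theorem of [10] and moment-matched priors [11, 12]. Our decoders combine iterative and model-based thresholding [13, 14, 15] with a debiasing step [16].

*Notations:* For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise norms. The columns of $\mathbf B$ indexed by $U$ form $\mathbf B_U$. We write $\mathrm{sym}(\mathbf F)=(\mathbf F+\mathbf F^T)/2$ and $\ell=\log N$. The positive constants $c,C$ may change from line to line. They depend only on the number $\kappa$ in (A1).

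## 2. SIGNAL MODEL AND CORRELATION-AWARE DECODERS

Let $M\le D\le N$, $N\ge3$, $\Delta\in\{0,\dots,D\}$ and $\rho\in[0,1]$, and fix $\kappa\ge2$. We observe

$$\mathbf y[l]=\mathbf A\mathbf x[l],\qquad 1\le l\le L,\tag{1}$$

where $\mathbf A=[\mathbf a_1\cdots\mathbf a_N]$. We make two assumptions.

**A1** The $\mathbf x[l]$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf R)$ with $\|\mathbf R\|\le\kappa$. The support $S_0=\{i:R_{ii}>0\}$ has at most $D$ elements, and $R_{ii}\ge1$ on $S_0$.

**A2** Each row of $\mathbf R$ has at most $\Delta$ nonzero off-diagonal entries, and $|R_{ik}|\le\rho\sqrt{R_{ii}R_{kk}}$ for $i\ne k$.

A decoder knows $\mathbf A,D,\Delta,\rho,\kappa$, but not $\mathbf R$. Let $L^*$ be the least $L$ for which some matrix and some decoder output $S_0$ with probability at least $3/4$ for every $\mathbf R$ satisfying (A1–A2). If there is no such $L$, put $L^*=\infty$.

Our decoders correlate one half of the sensors with the other. Let $m=\lfloor M/2\rfloor$. Let $\mathbf B$ and $\mathbf B'$ be the first and second groups of $m$ rows of $\mathbf A$, with columns $\mathbf b_i$ and $\mathbf b_i'$. Put

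$$\Phi(\mathbf X)=\mathbf B\mathbf X\mathbf B'^T,\qquad \hat{\mathbf Z}=\frac1L\sum_{l=1}^L(\mathbf B\mathbf x[l])(\mathbf B'\mathbf x[l])^T=\Phi(\mathbf R)+\mathbf Y .$$

The matrix $\hat{\mathbf Z}$ is computed from (1), and the sampling error $\mathbf Y$ has mean zero. On diagonal matrices, $\Phi$ is a Khatri–Rao product, as in [1]. The off-diagonal part of $\mathbf R$ adds a term that does not decay with $L$. With $\Phi^*$ the adjoint, define

$$\Gamma(\mathbf X)=\mathbf X+\Phi^*\big(\hat{\mathbf Z}-\Phi(\mathbf X)\big).$$

Call an $N\times N$ matrix *$d$-sparse* if it has at most $d$ nonzeros in each row and column, and at most $Dd$ in total. The sum of a $d$-sparse and a $d'$-sparse matrix is $(d+d')$-sparse. The matrix $\mathbf R$ is $(\Delta+1)$-sparse.

**Decoder I** ignores the correlations. Start from $\mathbf r^0=\mathbf 0$. Let $\mathbf r^{t+1}$ be the diagonal of $\Gamma(\mathrm{diag}\,\mathbf r^t)$, with all entries $\le1/2$ set to zero. After $\lceil\log_2(8\kappa\sqrt D)\rceil$ steps, output the support of $\mathbf r^t$.

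**Decoder II** estimates them. Let $d=\Delta+1$ and $h=c_1M/(Dd\ell)$, where $c_1$ is a small constant. Start from $\mathbf X^0=\mathbf 0$. Let $\mathbf X^{t+1}$ be a $d$-sparse matrix nearest to $\Gamma(\mathbf X^t)$ in Frobenius norm. After $\lceil\log_2(\kappa/h)\rceil$ steps, output $\{i:\Gamma(\mathbf X^t)_{ii}>1/2\}$.

Finding the nearest $d$-sparse matrix means finding a maximum-weight bipartite subgraph with bounded degrees and a bounded number of edges. This is a minimum-cost flow problem, so both decoders run in polynomial time.

## 3. ANALYSIS OF THE DECODERS

Put $\delta=1/(8\kappa)$, and let $C_1$ be a large absolute constant. Call $\mathbf A$ *$d$-good* if $\mathbf B$ and $\mathbf B'$ have unit columns and the following hold.

- **(P1)** Both have coherence at most $\mu:=C_1\sqrt{\ell/M}$.
- **(P2)** $\|\mathbf B_U\|^2,\|\mathbf B'_U\|^2\le C_1(1+|U|\ell/M)$ for every set $U$.
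- **(P3)** $\big|\|\Phi(\mathbf H)\|_F^2-\|\mathbf H\|_F^2\big|\le\delta\|\mathbf H\|_F^2$ for every $d$-sparse $\mathbf H$.

By (P3), the restriction of $I-\Phi^*\Phi$ to any $d$-sparse pattern has norm at most $\delta$. We first give deterministic conditions for success, and then bound the probability that they fail.

**Lemma 1.** *Assume (A1–A2). Let $\mathbf A$ be $4$-good, $D\le cM^2/\ell^2$ and $\rho\Delta\le cM/(D\ell)$. There are matrices $\mathbf W_1,\dots,\mathbf W_N$, depending only on $\mathbf A$ and $S_0$, with $\|\mathbf W_i\|_F\le2$, such that Decoder I outputs $S_0$ on the event*

$$E_1:\quad |\langle\mathbf W_i,\mathbf Y\rangle|\le1/8\quad\text{for all }i.$$

*Proof.* Write $\mathbf R=\mathrm{diag}(\mathbf r)+\mathbf E$, where $\mathbf E$ has zero diagonal. Let $\Psi\mathbf z=\Phi(\mathrm{diag}\,\mathbf z)$ and $\mathbf G=\Psi^*\Psi$. Then $G_{ii}=1$, and $|G_{ik}|\le\mu^2$ for $i\neq k$.

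Let $\mathbf r^*$ minimize $\|\hat{\mathbf Z}-\Psi\mathbf z\|_F$ over vectors $\mathbf z$ supported on $S_0$. Put $\mathbf g^*=\mathbf r^*+\Psi^*(\hat{\mathbf Z}-\Psi\mathbf r^*)$, which equals $\mathbf r^*$ on $S_0$. With $\mathbf Y'=\Phi(\mathbf E)+\mathbf Y$,

$$(\mathbf r^*-\mathbf r)_{S_0}=\mathbf G_{S_0S_0}^{-1}\Psi_{S_0}^*\mathbf Y',\qquad \mathbf g^*-\mathbf r=\Psi^*\mathbf Y'+(\mathbf I-\mathbf G)(\mathbf r^*-\mathbf r).$$

Hence $g_i^*-r_i=\langle\mathbf W_i,\mathbf Y'\rangle$, where

$$\mathbf W_i=\mathbf b_i\mathbf b_i'^T-\mathbf Q_i,\qquad \mathbf Q_i=\Psi_{S_0}\mathbf G_{S_0S_0}^{-1}\big(G_{ik}1_{k\ne i}\big)_{k\in S_0}.$$

By (P3), $\|\mathbf Q_i\|_F\le2\mu^2\sqrt D\le1$.

Every row and column of $\mathbf E$ has $\ell_1$ norm at most $s=\kappa\rho\Delta$, so $\|\mathbf E\|\le s$. By Birkhoff's theorem, $\mathbf E$ is also $s$ times a convex combination of signed partial permutation matrices on $S_0\times S_0$. These are $1$-sparse, so $\|\Phi(\mathbf E)\|_F\le2s\sqrt D$. Therefore

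$$|\langle\mathbf W_i,\Phi(\mathbf E)\rangle|\le s\|\mathbf B_{S_0}\|\|\mathbf B'_{S_0}\|+4\mu^2Ds\le CsD\ell/M\le1/8.$$

On $E_1$ we thus have $\|\mathbf g^*-\mathbf r\|_\infty\le1/4$. In particular, $r_i^*\ge3/4$ on $S_0$, and $|g_i^*|\le1/4$ off $S_0$.

We show by induction that $\mathbf r^t$ has at most $D$ nonzeros outside $S_0$, and that $\|\mathbf r^t-\mathbf r^*\|_2\le2^{1-t}\kappa\sqrt D$. This holds at $t=0$. The vector thresholded in the next step is $\mathbf g^*+\mathbf w$, where $\mathbf w=(\mathbf I-\mathbf G)(\mathbf r^t-\mathbf r^*)$. For every $U$ with $|U|\le D+1$, (P3) gives

$$\|\mathbf w_{S_0\cup U}\|_2\le\delta\|\mathbf r^t-\mathbf r^*\|_2\le\sqrt D/4.$$

An index outside $S_0$ survives only if $|w_i|>1/4$, so at most $D$ of them survive. Each has new error at most $1/4+|w_i|\le2|w_i|$. A surviving index of $S_0$ has error $|w_i|$. A deleted index of $S_0$ has $|w_i|\ge1/4$, and its error is $r_i^*\le1/2+|w_i|\le3|w_i|$. The error therefore contracts by the factor $3\delta\le1/2$, which completes the induction.

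At the last step the error is at most $1/4$. Nonzero entries of $\mathbf r^t$ exceed $1/2$, and $r_i^*\ge 3/4$ on $S_0$. So the support of $\mathbf r^t$ is $S_0$. $\square$

**Lemma 2.** *Assume (A1–A2), and let $\mathbf A$ be $3d$-good, where $d=\Delta+1$. Decoder II outputs $S_0$ on the event*

$$E_2:\quad\|\Phi^*(\mathbf Y)\|_\infty\le h.$$

*Proof.* Let $\mathbf H^t=\mathbf X^t-\mathbf R$, which is $2d$-sparse. We have

$$\Gamma(\mathbf X^t)-\mathbf R=(I-\Phi^*\Phi)\mathbf H^t+\Phi^*(\mathbf Y).\tag{2}$$

The matrix $\mathbf X^{t+1}$ is at least as close to $\Gamma(\mathbf X^t)$ as $\mathbf R$ is. Hence $\|\mathbf H^{t+1}\|_F^2\le2\langle\mathbf H^{t+1},\Gamma(\mathbf X^t)-\mathbf R\rangle$. The matrices $\mathbf H^t$ and $\mathbf H^{t+1}$ lie in a common $3d$-sparse pattern, so

$$\|\mathbf H^{t+1}\|_F\le2\delta\|\mathbf H^t\|_F+2h\sqrt{2Dd}.$$

Since $\|\mathbf H^0\|_F\le\kappa\sqrt D$, the final error $\mathbf H$ satisfies $\|\mathbf H\|_F\le7h\sqrt{Dd}$.

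Now take the $(i,i)$ entry of (2). The coefficient of $H_{ii}$ is zero. By (P1), the other entries of row $i$ and column $i$ have coefficients of modulus at most $\mu$. All remaining entries have coefficients of modulus at most $\mu^2$. Using $D\ge M$,

$$|\Gamma(\mathbf X^t)_{ii}-R_{ii}|\le h+\big(2\mu\sqrt{2d}+\mu^2\sqrt{2Dd}\big)\|\mathbf H\|_F\le ChDd\ell/M .$$

This is less than $1/2$ when $c_1$ is small. $\square$

### 3.1. Concentration Inequalities

We use two published bounds. The first is a consequence of [17, Theorem 3.1], applied to the matrices $m^{-1/2}\mathbf I_m\otimes\mathbf K^T$, together with Dudley's bound.

Let $\mathbf B$ have i.i.d. $\mathcal N(0,1/m)$ entries. Let $\mathcal K$ be a set of $N\times m$ matrices of Frobenius norm at most $2$, with covering numbers $n(\epsilon)$ in spectral norm. Suppose $\gamma:=m^{-1/2}\int_0^2\sqrt{\log n(\epsilon)}\,d\epsilon\le1$. Then for $0<t<1$, with probability at least $1-2e^{-cmt^2}$,

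$$\sup_{\mathbf K\in\mathcal K}\big|\|\mathbf B\mathbf K\|_F^2-\|\mathbf K\|_F^2\big|\le C(\gamma+m^{-1/2})+t.\tag{3}$$

The second is [18, Corollary 6.2.1]. Let $\mathbf X$ be a random $N\times m$ matrix with $\|\mathbf X\|\le a$ and $\|\mathbb E\mathbf X\mathbf X^T\|,\|\mathbb E\mathbf X^T\mathbf X\|\le v$. The average $\bar{\mathbf X}$ of $n$ independent copies satisfies

$$\mathbb E\|\bar{\mathbf X}-\mathbb E\mathbf X\|\le C\big(\sqrt{v\ell/n}+a\ell/n\big).\tag{4}$$

**Lemma 3.** *Let the columns of $\mathbf B$ and $\mathbf B'$ be independent and uniform on the unit sphere. If $d\ge 1$ and $Dd\le cM^2/\ell^5$, then $\mathbf A$ is $d$-good with probability at least $1-1/N$.*

*Proof.* Generate the columns by normalizing $\mathcal N(\mathbf 0,\mathbf I/m)$ vectors. The hypothesis gives $d\ell^5\le cM$. By standard Gaussian estimates and union bounds [19, Chapter 9], the following hold with probability at least $1-1/(2N)$:

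- All squared column norms before normalization lie in $1\pm\delta/10$.
- (P1) holds, and (P2) holds both before and after normalization.
- The Gaussian $\mathbf B'$ preserves the squared norm of every vector with at most $d$ nonzeros, within a factor $1\pm\delta/10$.

Normalization only rescales the entries of $\mathbf H$. It therefore suffices to prove (P3) for the Gaussian matrices, with $\delta/2$ in place of $\delta$.

Condition on $\mathbf B'$. Let $\mathcal K$ consist of the matrices $\mathbf H\mathbf B'^T$, where $\mathbf H$ is $d$-sparse and $\|\mathbf H\|_F=1$. Their squared Frobenius norms lie in $1\pm\delta/10$. By (3), we need only show that $\gamma$ is small. We use Maurey's sampling method.

Put $k=Dd$, and let $\mathbf H$ have $k'\le k$ nonzeros. Choose a nonzero position $(i,j)$ with probability $p_{ij}=(H_{ij}^2+1/k')/2$, and set $\mathbf X=(H_{ij}/p_{ij})\mathbf e_i\mathbf b_j'^T$. Then

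$$\mathbb E\mathbf X=\mathbf H\mathbf B'^T,\qquad |H_{ij}|/p_{ij}\le\sqrt k,\qquad H_{ij}^2/p_{ij}\le2 .$$

Let $U_s$ be the set of columns of $\mathbf H$ with at least $s$ nonzeros, so that $\sum_{s=1}^d|U_s|\le k$. By (P2),

$$\|\mathbb E\mathbf X\mathbf X^T\|\le8d,\qquad\|\mathbb E\mathbf X^T\mathbf X\|\le2\sum_{s=1}^d\|\mathbf B'_{U_s}\|^2\le C(d+k\ell/M).$$

Both are at most $Ck\ell/M$, because $D\ge M$.

Let $1/N\le\epsilon\le2$. By (4), some average of $n\le C\big(k\ell^2/(M\epsilon^2)+\sqrt k\,\ell/\epsilon\big)$ such terms is within $\epsilon/2$ of $\mathbf H\mathbf B'^T$. Round the coefficients $H_{ij}/p_{ij}$ to multiples of $\epsilon/4$. This moves the average by at most $\epsilon/2$, and leaves at most $N^C$ possibilities for each term. Thus

$$\log n(\epsilon)\le C\Big(\frac{k\ell^3}{M\epsilon^2}+\frac{\sqrt k\,\ell^2}{\epsilon}\Big).$$

For $\epsilon<1/N$, a volumetric net on each pattern gives $\log n(\epsilon)\le Ck\log(N/\epsilon)$. This range contributes $O(1)$ to the integral. Altogether,

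$$\gamma\le C\big((k\ell^5/M^2)^{1/2}+(k\ell^4/M^2)^{1/4}\big),$$

which is as small as required. $\square$

The next inequality concerns the sources.

**Lemma 4.** *Assume (A1) and (P2), and let $\nu=2C_1\kappa D\ell/M$. For fixed $\mathbf Q$ and $0<t\le\nu$,*

$$\mathcal P\big(|\langle\mathbf Q,\mathbf Y\rangle|>t\|\mathbf Q\|_F\big)\le2\exp(-cLt^2/\nu^2).$$

*Proof.* The two halves of a snapshot are $\mathbf F\mathbf g$ and $\mathbf F'\mathbf g$, where $\mathbf g$ is standard Gaussian and $\|\mathbf F\|^2,\|\mathbf F'\|^2\le\nu$. So $\langle\mathbf Q,\mathbf Y\rangle$ is an average of $L$ independent centered quadratic forms with matrix $\mathrm{sym}(\mathbf F^T\mathbf Q\mathbf F')$. This matrix has Frobenius norm at most $\nu\|\mathbf Q\|_F$. Diagonalize it and apply Bernstein's inequality for weighted sums of $\chi^2$ variables. $\square$

### 3.2. Probability of Support Recovery

**Theorem 1.** *Draw $\mathbf A$ as in Lemma 3. Each statement below holds with probability at least $1-1/N$ over $\mathbf A$, simultaneously for all $\mathbf R$ satisfying (A1–A2) and all $L$.*

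*(a) If $D\le cM^2/\ell^5$ and $\rho\Delta\le cM/(D\ell)$, Decoder I errs with probability at most*

$$2N\exp\Big(-\frac{cLM^2}{D^2\ell^2}\Big).$$

*(b) If $D(\Delta+1)\le cM^2/\ell^5$, then for every $\rho$, Decoder II errs with probability at most*

$$2N^2\exp\Big(-\frac{cLM^4}{D^4(\Delta+1)^2\ell^4}\Big).$$

*Proof.* For (a), Lemma 3 makes $\mathbf A$ $4$-good. Apply Lemma 4 to each $\mathbf W_i$ with $t=1/16$, and then Lemma 1. For (b), Lemma 3 makes $\mathbf A$ $3(\Delta+1)$-good. Apply Lemma 4 to each $\mathbf b_i\mathbf b_k'^T$ with $t=h$, and then Lemma 2. $\square$

## 4. LIMITS FOR EVERY MEASUREMENT MATRIX

From here on, $\mathbf A$ is arbitrary. We first find a column that other columns can imitate with small, evenly spread coefficients. We then hide the imitation in a sparse correlation pattern.

### 4.1. A Source That Can Be Imitated

We use the matrix Chernoff bound [18, Theorem 5.1.1] in the following form. Suppose independent positive semidefinite $n\times n$ matrices have norm at most $\alpha$, and their expectations sum to at least $\beta\mathbf I$. Then their sum is at least $(\beta/2)\mathbf I$, except with probability $ne^{-\beta/(8\alpha)}$.

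**Lemma 5.** *Let $N\ge D\sqrt M$ and $D\ge CM\log(2M)$, and put $\theta=64M/D$. For every $\mathbf A$ there are an invertible matrix $\mathbf J$, an index $j$, a set $S\not\ni j$ with $|S|<D$, and numbers $t_i\in[0,1]$ with $t_j=1$, such that the vectors $\mathbf v_i=t_i\mathbf J\mathbf a_i$ have the following properties.*

*(i) $\mathbf P=\sum_{i\in S}\mathbf v_i\mathbf v_i^T$ is an orthogonal projector, and $\|\mathbf v_i\|_2^2\le\theta$ for $i\in S\cup\{j\}$.*

*(ii) $\mathbf v_j=\sum_{i\in S}u_i\mathbf v_i$ for some $\mathbf u$ with $\|\mathbf u\|_\infty\le12\sqrt M/D$ and $\|\mathbf u\|_1\le3\sqrt M$.*

*Proof.* Put $\alpha=2M/N\le1/2$. By [10, Theorem 2], there are weights $t_i\in[0,1]$, at most $M/\alpha=N/2$ of them different from $1$, such that every column of $[t_1\mathbf a_1\cdots t_N\mathbf a_N]$ has leverage score at most $\alpha$. Choose $\mathbf J$ so that $\sum_{i=1}^N\mathbf v_i\mathbf v_i^T$ is an orthogonal projector $\mathbf P$. The leverage bound then reads $\|\mathbf v_i\|_2^2\le\alpha$.

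Pick $j$ with $t_j=1$. Since $\mathbf v_j=\mathbf P\mathbf v_j$, we have $\mathbf v_j=\sum_{i\ne j}u_i\mathbf v_i$ with $u_i=\mathbf v_i^T\mathbf v_j/(1-\|\mathbf v_j\|_2^2)$. Also $\sum_i(\mathbf v_i^T\mathbf v_j)^2=\|\mathbf v_j\|_2^2\le\alpha$. Hence

$$\|\mathbf u\|_\infty\le2\alpha\le\eta:=12\sqrt M/D,\qquad\|\mathbf u\|_1\le2\sqrt{N\alpha}\le3\sqrt M.$$

Suppose more than $M$ entries satisfy $0<|u_i|<\eta$. Their vectors are linearly dependent. Move $\mathbf u$ along such a dependence, in a direction that does not increase $\|\mathbf u\|_1$, until one of these entries reaches $0$ or $\pm\eta$. Repeating this leaves at most $M+3\sqrt M/\eta=M+D/4$ nonzeros.

Next, put each $i\ne j$ in a set $U$ independently with probability $D/(8N)$. By Markov's inequality, $|U|\le D/4$ with probability at least $1/2$. Since $\sum_{i\ne j}\mathbf v_i\mathbf v_i^T\succeq\mathbf P/2$, the Chernoff bound on the range of $\mathbf P$ gives

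$$\sum_{i\in U}\mathbf v_i\mathbf v_i^T\succeq\frac D{32N}\mathbf P,$$

except with probability $Me^{-D/(256M)}<1/2$. Fix a set $U$ with both properties, and let $S=U\cup\mathrm{supp}\,\mathbf u$. Then $|S|\le M+D/2<D$.

Finally, whiten again within the range of $\mathbf P$, so that the sum over $S$ equals $\mathbf P$. This preserves (ii), and the squared norms are now at most $32N\alpha/D=\theta$. $\square$

Fix these objects, and let $\mathbf V=[\mathbf v_i]_{i\in S}$, so that $\|\mathbf V\|\le1$. For an ordered pair $e=(i,k)\in S\times S$, put $\tau_e=u_iu_k$. Then

$$|\tau_e|\le144M/D^2,\qquad\sum_k|\tau_{(i,k)}|=\sum_k|\tau_{(k,i)}|\le36M/D.\tag{5}$$

For a matrix $\mathbf F$ on $S\times S$ and $b\in\{0,1\}$, define

$$\mathbf R(\mathbf F,b)=\tfrac32\mathbf I_S+\mathrm{diag}(\mathbf t)\,\mathrm{sym}(\mathbf F)\,\mathrm{diag}(\mathbf t)+b\,\mathbf e_j\mathbf e_j^T .$$

Call $\mathbf F$ *admissible* if $\|\mathbf F\|\le1/2$, $\|\mathbf F\|_\infty\le\rho$, and each index lies in at most $\Delta$ pairs $e$ with $F_e\ne0$. In that case $\mathbf R(\mathbf F,b)$ satisfies (A1–A2), and its support contains $j$ exactly when $b=1$.

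Under $\mathbf R(\mathbf F,b)$, the covariance of $\mathbf J\mathbf y[l]$ is

$$\mathbf\Sigma_0+\tfrac32\mathbf P+\mathbf V\,\mathrm{sym}(\mathbf F+b\,\mathbf u\mathbf u^T)\mathbf V^T.\tag{6}$$

Here $\mathbf\Sigma_0=\frac32(\mathbf J\mathbf A_S\mathbf A_S^T\mathbf J^T-\mathbf P)\succeq\mathbf 0$ does not depend on $\mathbf F$ or $b$.

For $\|\mathbf F\|\le1/2$, let $\mathbb Q_{\mathbf F}$ be the law of $L$ independent centered Gaussian vectors with covariance $\frac32\mathbf P+\mathbf V\,\mathrm{sym}(\mathbf F)\mathbf V^T$. On the range of $\mathbf P$, this covariance is at least the identity. For other $\mathbf F$, set $\mathbb Q_{\mathbf F}=\mathbb Q_{\mathbf 0}$.

When $\|\mathbf F+b\mathbf u\mathbf u^T\|\le1/2$, the snapshots can be simulated from $\mathbb Q_{\mathbf F+b\mathbf u\mathbf u^T}$ by adding independent $\mathcal N(\mathbf 0,\mathbf\Sigma_0)$ vectors and applying $\mathbf J^{-1}$. Any decoder therefore gives a test for $b$ under these laws.

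### 4.2. Hiding a Dense Perturbation in a Sparse One

By (6), switching on source $j$ has the same effect as adding $\tau_e$ to every entry $F_e$. The next two lemmas show that this shift is almost invisible when $F_e$ is random and usually zero.

**Lemma 6.** *Let $q\ge1$ be an integer, $\lambda>0$ and $|\tau|\le\lambda/4$. There are random variables $\xi,\xi'$, each nonzero with probability at most $2q|\tau|/\lambda$, such that $\xi$ and $\tau+\xi'$ have the same first $q$ moments. All of $\xi$, $\xi'$ and $\tau+\xi'$ lie in $[-\lambda,\lambda]$.*

*Proof.* Let $f$ be a polynomial of degree at most $q$ with $|f|\le1$ on $I=[-\lambda/2,\lambda/2]$. Bernstein's inequality gives $|f'(x)|\le q/\sqrt{\lambda^2/4-x^2}$, so $|f(\tau)-f(0)|\le3q|\tau|/\lambda$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $I$, of total variation at most $3q|\tau|/\lambda$, such that $f(\tau)-f(0)=\int f\,d\sigma$ for all polynomials of degree at most $q$. Taking $f=1$ shows that $\sigma_+$ and $\sigma_-$ have the same mass $s\le2q|\tau|/\lambda$. Write $\delta_x$ for the point mass at $x$. Give $\xi$ the law $(\delta_0+\sigma_+)/(1+s)$, and give $\tau+\xi'$ the law $(\delta_\tau+\sigma_-)/(1+s)$. $\square$

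**Lemma 7.** *Let $\mathbf\Sigma\succeq\mathbf I$, and let $\mathbf W$ be symmetric with $L\|\mathbf W\|_F^2\le1/8$. Let $p_t$ be the density of $L$ independent $\mathcal N(\mathbf 0,\mathbf\Sigma+t\mathbf W)$ vectors. If random variables $T,T'\in[-1,1]$ have the same first $q$ moments, then the mixtures $\mathbb Ep_T$ and $\mathbb Ep_{T'}$ are within $2^{-q}$ in total variation.*

*Proof.* Let $w_a$ be the eigenvalues of $\mathbf\Sigma^{-1/2}\mathbf W\mathbf\Sigma^{-1/2}$, so that $L\sum_aw_a^2\le1/8$. Gaussian integration gives $\int p_sp_t/p_0=K(st)$, where

$$K(z)=\prod_a(1-zw_a^2)^{-L/2}=\sum_{n\ge0}k_nz^n,\qquad k_n\ge0 .$$

Since $-\log(1-x)\le2x$ on $[0,1/2]$, we have $K(4)\le e^{1/2}$. Hence

$$\int\frac{(\mathbb Ep_T-\mathbb Ep_{T'})^2}{p_0}=\sum_{n>q}k_n(\mathbb ET^n-\mathbb ET'^n)^2\le4\cdot4^{-q-1}K(4)\le e^{1/2}4^{-q}.$$

The Cauchy–Schwarz inequality completes the proof. $\square$

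We also need to control the degrees of a random pattern. For $\Delta\ge1$, put

$$D_*=D^{\Delta/(\Delta+1)}.$$

Note that $D_*\ge D/e$ when $\Delta\ge\log D$.

**Lemma 8.** *Mark pairs in $S\times S$ independently. Suppose each index lies in at most $\Delta D_*/(300D)$ marked pairs in expectation. For every integer $n\ge1$, the probability that some index lies in $n(\Delta+1)$ or more marked pairs is at most $D(100D)^{-n}$.*

*Proof.* A sum of independent indicators with mean $s$ is at least $k$ with probability at most $(es/k)^k$. For $k=n(\Delta+1)$, this is at most $(D^{-1/(\Delta+1)}/100)^{n(\Delta+1)}\le(100D)^{-n}$. Sum over the indices. $\square$

### 4.3. The Number of Snapshots Needed

**Theorem 2.** *Consider (1) under (A1–A2), with $N\ge D\sqrt M$ and $D\ge CM\log(2M)$.*

*(a) For all $\Delta$ and $\rho$, $L^*\ge c(D/M)^2$.*

*Assume further that $\Delta\ge1$ and $D_*\ge CM\log D$.*

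*(b) If $\rho\Delta\ge CM\log D/D_*$, then*

$$L^*\ge\frac{c\,D^2D_*^2\Delta^2}{M^4\log^2D}.$$

*(c) If $\rho\Delta\ge CM/D_*$ and $D_*\Delta\ge CM^2\log D$, then for every $\mathbf A$, two allowed covariances with different supports give the same $\mathbf A\mathbf R\mathbf A^T$. In particular, $L^*=\infty$.*

*Proof.* Fix $\mathbf A$ and apply Lemma 5. Below, $C_0$ is a large absolute constant, and $C$ is large compared with $C_0$.

**(a)** Compare $\mathbf R(\mathbf 0,0)$ with $\mathbf R(\mathbf 0,1)$. The Kullback–Leibler divergence of $\mathbb Q_{\mathbf u\mathbf u^T}$ from $\mathbb Q_{\mathbf 0}$ is $\frac L2(x-\log(1+x))\le L\theta^2/4$, where $x=\frac23\|\mathbf v_j\|_2^2$. If $L\theta^2\le1$, Pinsker's inequality makes their total variation distance less than $1/2$. Every decoder then errs with probability more than $1/4$ on one of the two covariances.

**(b)** Put

$$q=\lceil2\log_2D\rceil+7,\qquad\lambda=\frac{C_0qM}{D_*\Delta},$$

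and suppose $L\le1/(8\lambda^2\theta^2)$. The hypotheses and (5) give

$$4|\tau_e|\le\lambda\le\rho,\qquad7\Delta\lambda+36M/D\le1/2.\tag{7}$$

For each pair $e$, take $\xi_e$ and $\xi'_e$ from Lemma 6 with $\tau=\tau_e$, all independent. Collect them in matrices $\boldsymbol\xi$ and $\boldsymbol\xi'$. We claim that

$$\mathrm{TV}\big(\mathbb E\,\mathbb Q_{\boldsymbol\xi},\ \mathbb E\,\mathbb Q_{\boldsymbol\xi'+\mathbf u\mathbf u^T}\big)\le0.01.\tag{8}$$

To prove this, pass from $\boldsymbol\xi$ to $\boldsymbol\xi'+\mathbf u\mathbf u^T$ by replacing $\xi_e$ with $\tau_e+\xi_e'$, one pair at a time. In each intermediate matrix $\mathbf F$, mark a pair if the variable it currently uses, $\xi_e$ or $\xi_e'$, is nonzero. By (5), the expected number of marked pairs containing a given index is at most

$$\frac{2q}\lambda\cdot\frac{72M}D=\frac{144\Delta D_*}{C_0D}.$$

So Lemma 8 applies.

Consider the step that changes $e=(i,k)$, and condition on all other entries. Except with probability $10^{-6}D^{-2}$, no index lies in $3(\Delta+1)$ or more of the other marked pairs. On that event, (7) shows that all rows and columns of $\mathbf F$ have $\ell_1$ norm at most $1/2$, for every value of $F_e\in[-\lambda,\lambda]$. Hence $\|\mathbf F\|\le1/2$.

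Apply Lemma 7 on the range of $\mathbf P$. Take $\mathbf\Sigma$ to be the covariance at $F_e=0$, and take

$$\mathbf W=\lambda\,\mathrm{sym}(\mathbf v_i\mathbf v_k^T),\qquad T=\xi_e/\lambda,\qquad T'=(\tau_e+\xi_e')/\lambda .$$

Its hypothesis holds because $\|\mathbf W\|_F\le\lambda\theta$. The step thus changes the mixture by at most $2^{-q}+10^{-6}D^{-2}$ in total variation. There are at most $D^2$ steps, and $D^22^{-q}\le1/128$. This proves (8).

By (7) and Lemma 8 with $n=1$, each of $\boldsymbol\xi$ and $\boldsymbol\xi'$ is admissible with probability at least $0.99$. On the event for $\boldsymbol\xi'$, we also have $\|\boldsymbol\xi'+\mathbf u\mathbf u^T\|\le1/2$. A decoder with error at most $1/4$ would therefore report $j$ with probability at most $0.26$ under the first mixture in (8), and at least $0.74$ under the second. This contradicts (8). Hence $L^*>1/(8\lambda^2\theta^2)$, which is the stated bound.

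**(c)** We sample $\mathbf u\mathbf u^T$ sparsely, and then cancel the sampling error exactly. Put

$$\lambda=\frac{C_0M}{D_*\Delta},\qquad p=\frac{\Delta D_*}{C_0D^2},\qquad\zeta=\frac{\theta^2}p=\frac{4096\,C_0M^2}{D_*\Delta}.$$

By (5), $|\tau_e|\le144\lambda p\le\lambda$. By hypothesis, $\zeta\log D$ is smaller than any prescribed constant once $C$ is large.

Independently for each pair, let $F^{(1)}_e=\lambda\,\mathrm{sign}(\tau_e)$ with probability $|\tau_e|/\lambda$, and $F^{(1)}_e=0$ otherwise. Independently of this, put each pair in a set $\Omega$ with probability $p$. Mark the pairs in $\Omega\cup\mathrm{supp}\,\mathbf F^{(1)}$. Each index lies in at most $74\Delta D_*/(C_0D)$ marked pairs in expectation. By Lemma 8, with probability at least $0.99$, every index lies in at most $\Delta$ of them.

For $e=(i,k)$, let $\boldsymbol\phi_e=\mathbf v_i\mathbf v_k^T$, so that $\|\boldsymbol\phi_e\|_F\le\theta$. On the space $\{\mathbf Z:\mathbf Z=\mathbf P\mathbf Z\mathbf P\}$, Lemma 5(i) gives $\sum_e\langle\boldsymbol\phi_e,\mathbf Z\rangle\boldsymbol\phi_e=\mathbf Z$. On this space define

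$$\mathcal T\mathbf Z=\sum_{e\in\Omega}\langle\boldsymbol\phi_e,\mathbf Z\rangle\boldsymbol\phi_e .$$

By the Chernoff bound, $\mathcal T\succeq(p/2)I$, except with probability $M^2e^{-1/(8\zeta)}\le0.01$. Condition on such an $\Omega$, and set

$$\mathbf Z=\sum_f(\tau_f-F_f^{(1)})\boldsymbol\phi_f,\qquad F_e^{(2)}=\langle\mathcal T^{-1}\boldsymbol\phi_e,\mathbf Z\rangle1_{e\in\Omega}.$$

Then $\sum_eF_e^{(2)}\boldsymbol\phi_e=\mathbf Z$. So $\mathbf F=\mathbf F^{(1)}+\mathbf F^{(2)}$ satisfies $\mathbf V\mathbf F\mathbf V^T=\mathbf v_j\mathbf v_j^T$.

For $e\in\Omega$, the entry $F^{(2)}_e$ is a sum over $f$ of independent centered terms, each bounded by $2\lambda\theta^2/p=2\lambda\zeta$. Its variance is at most

$$\sum_f\lambda|\tau_f|\langle\mathcal T^{-1}\boldsymbol\phi_e,\boldsymbol\phi_f\rangle^2\le144\lambda^2p\,\|\mathcal T^{-1}\boldsymbol\phi_e\|_F^2\le576\lambda^2\zeta .$$

By Bernstein's inequality, $\|\mathbf F^{(2)}\|_\infty\le\lambda$, except with probability $2D^2e^{-c/\zeta}\le0.01$.

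Some outcome has all three properties. For that outcome, $\|\mathbf F\|_\infty\le2\lambda\le\rho$ and $\|\mathbf F\|\le2\lambda\Delta\le1/2$, so $\mathbf F$ is admissible. By (6), $\mathbf R(\mathbf F,0)$ and $\mathbf R(\mathbf 0,1)$ give the same measurement covariance. $\square$

Combining the two theorems gives our main result.

**Theorem 3.** *Consider (1) under (A1–A2). Let $N\ge D\sqrt M$, $CM\ell\le D\le cM^2/\ell^5$ and $\log D\le\Delta\le D$, where $\ell=\log N$.*

*(i) If $\rho\Delta\le cM/(D\ell)$, then*

$$c\,(D/M)^2\le L^*\le C\,(D/M)^2\ell^3 .$$

*(ii) If $\rho\Delta\ge CM\ell/D$ and $D\Delta\le cM^2/\ell^5$, then*

$$c\,(D/M)^4\Delta^2\ell^{-2}\le L^*\le C\,(D/M)^4\Delta^2\ell^5 .$$

*(iii) If $\rho\Delta\ge CM/D$ and $D\Delta\ge CM^2\ell$, then $L^*=\infty$.*

*The upper bounds are attained by Decoders I and II, respectively.*

*Proof.* For the upper bounds, choose $L$ so that the error probabilities in Theorem 1 are at most $1/4$. The lower bounds follow from Theorem 2, since $D_*\ge D/e$ and $\log D\le\ell$. $\square$

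For example, take $N=M^3$, $D=M^{3/2}$ and $\Delta=M^{1/4}$. Up to logarithms, $L^*$ jumps from $M$ to $M^{5/2}$ as $\rho$ passes $M^{-3/4}$, and it stays there up to $\rho=1$.

If every pair may be correlated ($\Delta=D$), only cases (i) and (iii) occur. The tolerable correlation coefficient is then $M/D^2$, up to logarithms, however many snapshots are available.

## 5. CONCLUSION AND FUTURE WORK

For Gaussian sources with bounded covariance, and in the range of Theorem 3, we have determined the worst-case snapshot cost of partial correlation up to powers of $\log N$. The rate for uncorrelated sources persists until the bound $\rho\Delta$ on the total correlation per source reaches about $M/D$. Beyond that level, every matrix and decoder needs about $(D\Delta/M)^2$ times as many snapshots. If $D\Delta$ also exceeds about $M^2$, recovery is impossible.

Three questions remain open. The first is the exact power of $\log N$ in the rates and thresholds. The second is the range $1\le\Delta<\log D$. There, Theorem 2(b) with $\rho=1$ shows a polynomial loss already for $\Delta=2$ and $D\ge M^{3/2+\epsilon}$, but for constant $\Delta$ it does not match Theorem 1(b). The third is the range $N<D\sqrt M$, which our lower bounds do not cover.
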